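# Universal Complements and XOR: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Anunrojwong (2018) that characterizes universal complements by the exclusive-or (XOR). It concerns $n$ nontrivial, finitely valued signals that determine the outcome, and it has two parts. First, if the signals are complements for every decision problem and every positive prior, then they are binary and the outcome is their XOR, up to relabeling. We prove this for all $n\ge2$ from one bet and one observation about squares. It is false for $n=1$. Second, if the signals are binary, then a single positive prior is claimed to suffice. We prove this for $n\le2$ and give a counterexample for every $n\ge3$. It becomes true for all $n$ if each pair of signals must be universal complements conditional on every realization of the others. Finally, for $n\ge2$ nontrivial signals and a possibly random outcome, we characterize the outcome rules that give universal complements under every positive product prior.

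# 1 Introduction

Some pieces of information are worth more together than apart. The standard example is an outcome equal to the XOR of two independent fair bits. Neither bit helps alone, while the pair reveals the outcome. These signals are complements whatever decision is being made, so they are called *universal complements*. No choice of scoring rule can give them strictly diminishing returns.

The main structural result of Anunrojwong (2018), Theorem 3.10, says that XOR is essentially the only example. For $n$ nontrivial signals that determine the outcome, it makes two assertions.

- **One prior.** If the signals are binary and are universal complements under a given positive prior, then the outcome is their XOR or its negation.
- **All priors.** If the signals are universal complements under every positive prior, then they are binary and the same conclusion holds.

Our aim is a simpler proof. The theorem cannot be proved exactly as stated, because each assertion is false for some $n$. We prove each one for precisely those $n$ for which it is true.

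| Assertion | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| One prior | true | true | **false** |
| All priors | **false** | true | true |

## 1.1 Overview and Contribution

Section 2 gives the definitions. Sections 3.1 and 3.2 prove the true entries of the table (Theorem 3.3) in two steps.

The first step concerns a square of four signal realizations. If some outcome occurs at exactly one corner, then a fair bet against that outcome violates complementarity. The second step shows that if this never happens, the signals are bits and the outcome is their parity.

The original proof passes from decision problems to convex functions and develops a criterion for linear inequalities in such functions. It then treats many-valued outcomes, Boolean truth tables and many-valued signals separately, and finishes by induction on $n$. Our two steps replace all of this and use no outside result. They also give more. The all-priors assertion needs only product priors, and the one-prior assertion holds for every $n$ under a conditional hypothesis.

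Section 3.3 adds converses and allows random outcomes. It shows that for $n\ge3$, no nontrivial signals are universal complements under *all* positive priors. Thus the all-priors assertion is vacuous in that range, whereas the product-prior version is an exact characterization.

Section 4 proves the false entries. The main counterexample has three independent bits, each equal to 1 with probability $1/3$. The outcome records whether exactly one of them is 1.

## 1.2 Related Work

The closest work is Anunrojwong (2018), which contains the only earlier argument for the theorem that we know of. We take from it the statement, the notion of a nontrivial signal, and the idea of isolating a square by sending other prior probabilities to zero. That thesis also proves that the XOR of two bits gives universal complements under any prior. Proposition 3.4 is a shorter proof of this fact.

The definition of complements is due to Chen and Waggoner (2016), who discuss XOR and universal complements. The function $R$ in Section 3.3 is a homogeneous version of the generalized entropies they use.

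Börgers, Hernando-Veciana and Krähmer (2013) earlier studied pairs of signals that are complements in all decision problems. They relate complementarity to one signal reversing the meaning of the other. Testing complementarity with a two-action problem aimed at an extreme belief goes back to their work, and Lemma 3.1 is a test of this kind.

Shah, Mandal and Azhar (2026) show that strict substitution in a finite decision problem requires beliefs to cross a decision boundary. Our fair bet places the prior on such a boundary.

# 2 Definitions and Background

## 2.1 Information Structures and Decision Problems

Signal $A_i$ takes values in a finite set $X_i$, and the outcome $E$ takes values in a finite set $Y$. A *prior* is a distribution $\pi$ of $A=(A_1,\dots,A_n)$ on $X=X_1\times\dots\times X_n$. It is *positive* if it gives every point positive probability. It is a *product prior* if it makes the signals independent.

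An *outcome rule* $f$ assigns to each $a\in X$ the distribution of $E$ given $A=a$. When the signals determine the outcome, we regard $f$ as a map into $Y$ and write $E=f(A)$. The rule stays fixed when the prior varies.

**Definition 2.1 (Nontrivial Signal).** Signal $A_i$ is *nontrivial* if $|X_i|\ge2$ and, for any distinct $x,x'\in X_i$, some realization $z$ of the other signals has $f(x,z)\ne f(x',z)$.

**Definition 2.2 (Parity Rule).** The rule $f$ is a *parity rule* if every $X_i$ has two elements, labeled 0 and 1, and there are values $y_0\neq y_1$ such that
$$f(a)=y_{a_1\oplus\dots\oplus a_n}\qquad\text{for all }a\in X.$$

For a deterministic outcome whose two values are named 0 and 1, this says that $E$ is the XOR of the signals or its negation.

**Definition 2.3 (Value of Information).** A *decision problem* is a utility function $u:\mathcal D\times Y\to\mathbb R$ that has an optimal action at every belief. For $S\subseteq\{1,\dots,n\}$, the value of observing $A_S=(A_i)_{i\in S}$ is
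$$\mathcal V(S)=\sum_s\ \max_{d\in\mathcal D}\ \mathbb E\big[u(d,E)\,\mathbf 1\{A_S=s\}\big].\tag{2.1}$$

The value is nondecreasing in $S$, since an agent may ignore a signal. When $\mathcal D$ is finite, (2.1) is a sum of maxima of finitely many linear functions of $\pi$, so it is continuous in the prior.

## 2.2 Complements

**Definition 2.4 (Universal Complements).** The signals are *universal complements* under $\pi$ if
$$\mathcal V(S\cup\{i\})+\mathcal V(S\cup\{j\})\le \mathcal V(S)+\mathcal V(S\cup\{i,j\})\tag{2.2}$$
for every decision problem, every $S$, and all distinct $i,j\notin S$.

This is the "weak" notion used in the original theorem.

**Definition 2.5 (Conditional Universal Complements).** The signals are *conditional universal complements* under a positive prior if every two of them are universal complements conditional on each realization of the remaining signals.

The two definitions coincide when $n\le2$.

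# 3 Universal Complements

## 3.1 Bets and Squares

A *square* in directions $i\ne j$ is a four-point subset of $X$ on which coordinates $i$ and $j$ each range over two values and the other coordinates are fixed. We say that $f$ is *paired* on a square if it takes no value at exactly one corner.

A *bet* is a function $w:Y\to\mathbb R$. It defines a decision problem with two actions: accept and receive $w(E)$, or decline and receive 0.

**Lemma 3.1.** *Let the support of the prior be a square in directions $i,j$. Suppose a bet has positive conditional expected payoff at three corners and nonpositive expected payoff overall. Then it violates (2.2) for $i,j$ and $S=\emptyset$.*

*Proof.* Label the values of $A_i$ and $A_j$ so that the three corners are $00$, $01$ and $10$. Let
$$m_{xy}=\mathbb E\big[w(E)\,\mathbf 1\{A_i=x,\ A_j=y\}\big].$$
Then $m_{00},m_{01},m_{10}>0$, and the four numbers have nonpositive sum, so $m_{11}<0$. Hence
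$$\mathcal V(\emptyset)=0,\qquad \mathcal V(\{i,j\})=m_{00}+m_{01}+m_{10}.$$
An agent who sees one signal can accept exactly when it is 0, so
$$\mathcal V(\{i\})\ge m_{00}+m_{01},\qquad \mathcal V(\{j\})\ge m_{00}+m_{10}.$$
The left side of (2.2) exceeds the right side by at least $m_{00}>0$. □

**Lemma 3.2.** *If $n\ge2$, all signals are nontrivial, and $f$ is paired on every square, then $f$ is a parity rule.*

*Proof.* Fix $i$ and distinct $x,x'\in X_i$. For a realization $z$ of the other signals, let
$$P(z)=\{f(x,z),f(x',z)\}.$$
Suppose $P(z)$ has two elements and $z'$ differs from $z$ in one coordinate. Both elements must recur on the square $\{x,x'\}\times\{z,z'\}$, so $P(z')=P(z)$. By nontriviality, some $P(z)$ has two elements. Changing one coordinate at a time, we conclude that *$P(z)$ is the same two-element set for every $z$.*

This holds for every choice of $i,x,x'$. In particular, changing a single coordinate always changes $f$. So as any coordinate $j$ varies with the others fixed, $f$ takes $|X_j|$ distinct values. By the italicized statement for some $i\ne j$, these values lie in one two-element set. Thus $|X_j|=2$ for every $j$.

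Now $X_i=\{x,x'\}$, so $f$ takes only two values in all, and every bit flip exchanges them. Hence $f$ is a parity rule. □

## 3.2 When the Outcome Is a Function of the Signals

**Theorem 3.3.** *Let $E=f(A_1,\dots,A_n)$, with all signals nontrivial. Then $f$ is a parity rule under either of the following hypotheses.*

*(a) The signals are binary and are conditional universal complements under some positive prior. (For $n\le2$, the word "conditional" can be omitted.)*

*(b) We have $n\ge2$, and the signals are universal complements under every positive product prior.*

*Proof.* For $n=1$, part (a) is immediate from nontriviality. Let $n\ge2$. By Lemma 3.2, it suffices to rule out a square $Q$, in directions $i,j$, on which some outcome $e$ occurs at exactly one corner.

There is a prior with support $Q$ under which every bet satisfies (2.2) for $i,j$ and $S=\emptyset$. In case (a), condition the given prior on $Q$. In case (b), take the uniform prior on $Q$, which is a limit of positive product priors, and use continuity.

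Under this prior, let $p=\mathbb P(E=e)>0$ and consider the bet
$$w(E)=p-\mathbf 1\{E=e\}.$$
It pays $p>0$ at three corners and has mean zero. This contradicts Lemma 3.1. □

Part (a) gives the one-prior assertion for $n\le2$. Part (b) gives the all-priors assertion for $n\ge2$. The main proof is now complete, and the rest of the paper shows how far the statement extends.

## 3.3 When the Outcome May Be Random

For converses and counterexamples it is convenient to measure losses. Given a decision problem with $Y=\{0,1\}$, define
$$\ell(d,e)=\max_{d'}u(d',e)-u(d,e)\ge0,\qquad R(x,y)=\min_d\big(x\,\ell(d,0)+y\,\ell(d,1)\big)$$
for $x,y\ge0$. As a minimum of linear functions with nonnegative coefficients, $R$ is nonnegative, nondecreasing, concave and homogeneous of degree one. It vanishes on both axes. By (2.1), $\mathcal V(S)=C-L(S)$, where $C$ does not depend on $S$ and
$$L(S)=\sum_s R\big(\mathbb P(A_S=s,E=0),\ \mathbb P(A_S=s,E=1)\big).\tag{3.1}$$

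**Proposition 3.4.** *Let $A_1,A_2$ be bits, and suppose the distribution of $E$ given $(A_1,A_2)$ depends only on $A_1\oplus A_2$. Then the signals are universal complements under every prior.*

*Proof.* Let $q_b$ be the distribution of $E$ when the parity is $b$. Replacing $E$ by the parity and $u$ by $u'(d,b)=\sum_e q_b(e)u(d,e)$ leaves $\mathcal V$ unchanged. We may therefore assume $E=A_1\oplus A_2$. By (3.1), inequality (2.2) becomes
$$R(\pi_{00}+\pi_{11},\ \pi_{01}+\pi_{10})\le R(\pi_{00},\pi_{01})+R(\pi_{11},\pi_{10})+R(\pi_{00},\pi_{10})+R(\pi_{11},\pi_{01}).$$
A nonnegative concave function on $[0,\infty)$ is subadditive. Applying this to each argument of $R$ in turn gives the inequality. □

**Theorem 3.5.** *Let $n\ge2$, and let $f$ be any outcome rule, possibly random, for which all signals are nontrivial.*

*(a) The signals are universal complements under every positive product prior if and only if $f$ is a parity rule.*

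*(b) They are universal complements under every positive prior if and only if $f$ is a parity rule and $n=2$.*

*Proof.* (a) Suppose $f$ is not a parity rule. By Lemma 3.2, it is not paired on some square $Q$. The convex hull of the four distributions at the corners then has at least two vertices. Some vertex occurs at exactly one corner. Otherwise two vertices would each occur twice, and $f$ would be paired.

Separate this vertex from the other three distributions by an affine function that is negative at the vertex and positive at the others. An affine function of a distribution on $Y$ is the expected payoff of a bet.

Choose a product prior with support $Q$ that puts enough mass on the negative corner to make the bet unfavorable overall. By Lemma 3.1, (2.2) fails. By continuity, it also fails under some positive product prior.

Conversely, let $f$ be a parity rule and let the signals be independent. Fix $S,i,j$ and condition on $A_S=s$. The parity of the bits outside $S\cup\{i,j\}$ is independent of $(A_S,A_i,A_j)$. So the conditional distribution of $E$ given $(A_i,A_j)$ depends only on $A_i\oplus A_j$. Apply Proposition 3.4 and average over $s$ to obtain (2.2).

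(b) By part (a) and Proposition 3.4, it remains to exclude parity rules with $n\ge3$. Let $A_1=A_2=A_3$ be one fair bit, and set the other bits to 0. The parity then equals this fair bit.

Since $y_0\ne y_1$, some bet has expected payoff $1$ under $y_0$ and $-1$ under $y_1$. For this bet,
$$\mathcal V(\emptyset)=0,\qquad \mathcal V(\{1\})=\mathcal V(\{2\})=\mathcal V(\{1,2\})=\tfrac12.$$
Thus (2.2) fails, and by continuity it fails under nearby positive priors. □

# 4 Limits of the Characterization

## 4.1 One Signal

For $n=1$, condition (2.2) is empty. A three-valued signal with $E=A_1$ is nontrivial and satisfies the condition under every prior, but it is not binary. So the all-priors assertion requires $n\ge2$.

## 4.2 One Prior and Three or More Signals

**Proposition 4.1.** *Let $n\ge3$. Take independent bits, with $\mathbb P(A_i=1)=1/3$ for $i\le3$ and $\mathbb P(A_i=1)=1/2$ for $i\ge4$. Let*
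$$E=\mathbf 1\{A_1+A_2+A_3=1\}\oplus A_4\oplus\dots\oplus A_n.$$
*The prior is positive, and the signals are nontrivial universal complements. However, $E$ is neither their XOR nor its negation.*

*Proof.* Flipping any bit of the all-zero realization changes $E$, so every signal is nontrivial. Flipping $A_3$ when $A_1=A_2=1$ does not change $E$, so the rule is not a parity rule.

We verify complementarity for $n=3$ here. Appendix A.1 extends it to larger $n$.

By symmetry, the loss (3.1) depends only on the number $k$ of observed signals. Call it $L_k$. Each realization with zero, one, two or three ones has probability $8/27$, $4/27$, $2/27$ or $1/27$, respectively. The table lists the masses of $E=0$ and $E=1$ for each observation, in units of $1/27$.

| $k$ | Masses | $27L_k$ |
|---|---|---|
| 0 | $(15,12)$ | $3R(5,4)$ |
| 1 | $(10,8),\ (5,4)$ | $3R(5,4)$ |
| 2 | $(8,4),\ (2,4),\ (2,4),\ (3,0)$ | $R(8,4)+2R(2,4)$ |
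| 3 | each has a zero entry | $0$ |

Condition (2.2) asks for $2L_1\ge L_0+L_2$ and $2L_2\ge L_1+L_3$. The first holds because $L_0=L_1\ge L_2$. For the second, homogeneity and monotonicity of $R$ give
$$54L_2=2R(8,4)+R(8,16)\ \ge\ 3R(5,4)=27(L_1+L_3).$$
Both inequalities therefore hold in every decision problem. □

The example locates the gap in the original proof. The induction in Appendix A.2.1 of Anunrojwong (2018) fixes the value of one signal and applies the theorem to the remaining signals. But (2.2) controls only an average over the values of the fixed signal.

In our three-bit example, conditioning on $A_3=1$ leaves $E=\mathbf 1\{A_1=A_2=0\}$, which does not give universal complements. Conditioning on $A_3=0$ leaves an XOR, whose surplus in (2.2) covers the deficit. Theorem 3.3(a) repairs the statement by requiring the inequality at each realization.

# 5 Discussion and Future Work

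For at least two nontrivial signals, parity rules are exactly the rules that give universal complements under every positive product prior. Both neighboring statements fail when $n\ge3$. A single prior admits other rules, and the class of all positive priors admits none.

This affects two further claims in Anunrojwong (2018). The converse asserted in its Appendix A.2.1, that XOR always gives universal complements, can fail for three or more dependent bits. Its Theorem 3.12, on mixtures of deterministic rules, includes the deterministic characterization as a special case and so also needs correction. Theorem 3.5 supplies a characterization for random outcomes, with the prior varying in place of the mixture weights.

We do not classify the universal complements for a fixed prior and $n\ge3$. By Proposition 4.1, such a classification must go beyond parity even for independent bits and a deterministic binary outcome.

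# Appendix A Remaining Proofs

## A.1 Proof of Proposition 4.1 for $n>3$

Fix a decision problem $u$. Let $T=\{4,\dots,n\}$ and $B=\mathbf 1\{A_1+A_2+A_3=1\}$. For $c\in\{0,1\}$, let $\mathcal V_c$ be the value function for signals $A_1,A_2,A_3$, outcome $B$, and utility $(d,b)\mapsto u(d,b\oplus c)$. Define
$$h(S)=\tfrac12\mathcal V_0(S\setminus T)+\tfrac12\mathcal V_1(S\setminus T)-\mathcal V(\emptyset).$$

If $T\not\subseteq S$, then $E$ is a fair bit independent of $A_S$. If $T\subseteq S$, then the agent knows the parity of $A_T$, which is a fair bit independent of the first three signals. Hence
$$\mathcal V(S)=\mathcal V(\emptyset)+\mathbf 1\{T\subseteq S\}\,h(S).$$
In particular, $h(S)=\mathcal V(S\cup T)-\mathcal V(\emptyset)$ is nonnegative and nondecreasing. By the case $n=3$, the function $h$ satisfies (2.2) for $i,j\notin T$.

Now consider the right side of (2.2) minus the left side, for $\mathcal V$. It is zero unless $T\subseteq S\cup\{i,j\}$. When that inclusion holds, it equals

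- $h(S)+h(S\cup\{i,j\})-h(S\cup\{i\})-h(S\cup\{j\})$, if $i,j\notin T$;
- $h(S\cup\{j\})-h(S)$, if $i\in T$ and $j\notin T$, and symmetrically with $i,j$ exchanged;
- $h(S)$, if $i,j\in T$.

Each of these is nonnegative. □
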